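\documentclass[reqno]{amsart}
\usepackage{amssymb,amsmath,fullpage,enumerate,hyperref}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{problem}[theorem]{Problem}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\ve}{\varepsilon}
\newcommand{\rank}{\operatorname{rank}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\tO}{\widetilde{O}}

\begin{document}

\title{A Linear-Time Approximation Scheme for Regularized Weighted Low-Rank Approximation with Arbitrary Weights}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We show that weighted low-rank approximation with a ridge penalty $\lambda\|P\|_F^2$ can be solved to within a factor $1+\ve$ of the global optimum, for arbitrary data and weights and with no increase of the rank $k$, in time $\exp(\tO(\kappa k^2/\ve))$ times the size of the input. Here $\kappa=(w_{\max}+\lambda)/(w_{\min}+\lambda)$. Under the Exponential Time Hypothesis, the power of $\kappa$ in the exponent cannot be lowered.
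\end{abstract}

\maketitle

\section{Introduction}\label{sec-intro}

\subsection{Weighted Low-Rank Approximation with a Ridge Penalty}
Let $A=[a_{i,j}]$ be a real $m\times n$ matrix, $W=[w_{i,j}]$ a matrix of non-negative weights, and $\lambda\geq 0$. Weighted low-rank approximation asks for the minimum of
\begin{equation}\label{eq-ridge}
F_\lambda(P)=\sum_{i=1}^m\sum_{j=1}^n w_{i,j}(a_{i,j}-p_{i,j})^2+\lambda\|P\|_F^2
\end{equation}
over the matrices $P=[p_{i,j}]$ of rank at most $k$. Weights in $\{0,1\}$ give matrix completion. Constant weights are handled by the Singular Value Decomposition. For other weights there can be spurious local minima \cite{SJ03}, and the problem with $\lambda=0$ is NP-hard already for $k=1$ \cite{GG11}.

Yang, Xu and Wu \cite{YXW25}, continuing \cite{XYW25}, minimize \eqref{eq-ridge} by an adaptive stochastic gradient descent on a manifold. The penalty confines their iterates to a compact set, and they prove that the limit points are almost surely stationary. This does not bound the value that is reached. They also observe that their method slows down as $\lambda\to0$. Two questions remain. Does the penalty make the \emph{global} minimum accessible? And how much does a small $\lambda$ really cost?

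\subsection{Overview and Main Contributions}
We answer both questions for fixed rank. Let $w_{\min}$ and $w_{\max}$ be the extreme weights, let $N$ be the number of positive weights, and put
\begin{equation}\label{eq-kappa}
\kappa_\lambda=\frac{w_{\max}+\lambda}{w_{\min}+\lambda}.
\end{equation}
The notation $\tO(x)$ stands for $O(x\log^{O(1)}(2x))$.
\begin{itemize}
\item For all $A$ and $W$, a matrix of rank at most $k$ with cost at most $1+\ve$ times the minimum of \eqref{eq-ridge} can be found in $(N+m+n)\exp(\tO(\kappa_\lambda k^2/\ve))$ operations. This includes the unregularized problem with positive weights. See Proposition \ref{prop-ridge}.
\item Under the randomized Exponential Time Hypothesis, time $\exp(\kappa_\lambda^{1-\theta})(mn)^{O(1)}$ is not enough for any $\theta>0$, even for fixed $k$, a fixed small $\ve$ and binary weights. See Theorem \ref{thm-lower}.
\end{itemize}
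So, under that hypothesis, the worst-case price of a small penalty is $\exp((w_{\max}/\lambda)^{1\pm o(1)})$.

The algorithm is alternating minimization with random restarts. Theorem \ref{thm-main} shows that a single sweep, from a suitable random starting point, is nearly optimal with a probability bounded below independently of $m$, $n$ and $A$. The theorem covers smooth strongly convex entrywise losses as well as squares. It also shows that the same algorithm is polynomial in $1/\lambda$ if $W$ is entrywise within a constant factor of a matrix of bounded non-negative rank.

To our knowledge, earlier $(1+\ve)$-approximation schemes of rank $k$ for worst-case data all need algebraic structure in $W$, and none applies to general weights in $[1,2]$. The closest result is that of Razenshteyn, Song and Woodruff \cite{RSW16}, whose algorithm takes time $n^{O(k^2r/\ve)}$ when $W$ has rank $r$. Ban, Woodruff and Zhang \cite{BWZ19} treat a penalty on the factors, again with $\rank W$ in the exponent. The algorithms of \cite{BRW21,MMW21} have additive error and increase the rank, and that of \cite{WY24} needs weights of low rank and does not return a matrix of rank $k$. Guarantees for local methods, such as \cite{LLR16,GJZ17}, assume incoherent data and random or spectrally regular weights. Approximation schemes for unweighted entrywise $\ell_p$ losses are given in \cite{BBB19,ABH26}.

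Our starting point is to guess the optimal solution on a small sample. This is the exhaustive sampling of Arora, Karger and Karpinski \cite{AKK99}, and is related to the guessing of sketches in \cite{RSW16,BBB19}. To obtain a relative error with a dimension-free probability, we have to deal with three obstacles.
\begin{enumerate}
\item The sample should be drawn according to the leverage scores \cite{DMM06} of the optimal row space, which is unknown. Lemma \ref{lemma-confinement} shows that the scores of a nearly optimal row space are dominated by a distribution that can be computed in advance. It is a column-by-column counterpart of the confinement in \cite{YXW25}.
\item One sample must serve $m$ different regression problems, and its size must be linear in $\kappa_\lambda$ and independent of $m$. Lemma \ref{lemma-sample} achieves this with a stability argument from learning theory.
\item The singular values of $A$ can be arbitrarily large compared with the optimal error, so no fixed precision is enough for the guess. Lemma \ref{lemma-subspace} removes this dependence by drawing the guess in a metric adapted to the sampled columns.
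\end{enumerate}

\section{An Approximation Theorem}\label{sec-main}

\subsection{Relevant Concepts}
We write $\|\ast\|$ for the Euclidean norm of a vector and the operator norm of a matrix, $\mathbf e_j$ for the standard basis vectors, and $V_k(\R^n)$ for the set of $n\times k$ matrices with orthonormal columns. The rows of matrices $V$ and $Z$, regarded as column vectors, are $\mathbf v_j$ and $\mathbf z_j$.

\begin{definition}\label{def-cost}
A $C^1$ function $f:\R\to\R$ has \emph{curvature in} $[c,c']$ if
\[
c\leq \frac{f'(t)-f'(u)}{2(t-u)}\leq c' \quad\text{for all } t\neq u.
\]
Let $K,\kappa\geq1$ and let $r$ be a positive integer. A function $F(P)=\sum_{i,j}f_{i,j}(p_{i,j})$ on $\R^{m\times n}$ is a \emph{cost of type $(K,\kappa,r)$ centered at $A$} if:
\begin{enumerate}[(a)]
\item $f_{i,j}(a_{i,j})=f_{i,j}'(a_{i,j})=0$, and $f_{i,j}$ has curvature in $[1/K,1]$;
\item there are $\alpha_{i,l}\geq0$ and $\beta_{j,l}\in[1/K,1]$ such that $f_{i,j}$ has curvature in $[\omega_{i,j}/\kappa,\omega_{i,j}]$, where $\omega_{i,j}=\sum_{l=1}^r\alpha_{i,l}\beta_{j,l}$.
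\end{enumerate}
\end{definition}

Condition (a) alone gives type $(K,K,1)$, with $\omega_{i,j}=1$. This is the main case. Condition (b) records extra structure when there is some, and the algorithm is never given $\alpha_{i,l}$ or $\beta_{j,l}$.

\begin{lemma}\label{lemma-basic}
If $f\geq0$ has curvature in $[0,c]$, then $\sqrt f$ is $\sqrt c$-Lipschitz. If $F$ satisfies condition (a), then
\begin{gather}
K^{-1}\|P-A\|_F^2\leq F(P)\leq\|P-A\|_F^2,\label{eq-growth}\\
\big|\sqrt{F(P)}-\sqrt{F(P')}\big|\leq\|P-P'\|_F.\label{eq-lip}
\end{gather}
If, moreover, $P$ minimizes $F$ over a linear space of matrices containing $P'$, then
\begin{equation}\label{eq-strong}
\|P'-P\|_F^2\leq K\big(F(P')-F(P)\big).
\end{equation}
\end{lemma}

\begin{proof}
We have $0\leq f(t-f'(t)/(2c))\leq f(t)-f'(t)^2/(4c)$. So $|f'|\leq2\sqrt{cf}$, which gives the first claim. Inequality \eqref{eq-lip} follows by the triangle inequality in $\R^{m\times n}$. The other two inequalities follow by integrating the curvature bounds along a segment.
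\end{proof}

We count arithmetic operations on real numbers. The center $A$ is given, evaluating $f_{i,j}$ or $f'_{i,j}$ or drawing a uniform random number has unit cost, and diagonalizing a symmetric $s\times s$ matrix costs $s^{O(1)}$. Rational arithmetic is discussed in Remark \ref{rmk-bits}. The proof uses two published results.

\begin{lemma}[{\cite[Theorem 1.1]{Tro12}}]\label{lemma-chernoff}
Let $H_1,\dots,H_s$ be independent positive semidefinite $k\times k$ random matrices with $\E H_a=I$ and $\|H_a\|\leq b$. Then $\sum_aH_a\succeq\frac s2I$ with probability at least $1-ke^{-s/(8b)}$.
\end{lemma}

\begin{lemma}[\cite{CW13}; see also {\cite[Section 4]{Woo14}}]\label{lemma-CW}
If $A$ has $N$ non-zero entries, then $O(N)+(m+n)k^{O(1)}$ operations suffice to compute $Z\in V_k(\R^n)$ such that, with probability at least $9/10$,
\begin{equation}\label{eq-Z}
\|A(I-ZZ^T)\|_F^2\leq2\min_{\rank P\leq k}\|A-P\|_F^2.
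\end{equation}
\end{lemma}

\subsection{The Approximation Theorem}

\begin{theorem}\label{thm-main}
Assume that:
\begin{enumerate}
\item $F$ is a cost of type $(K,\kappa,r)$ centered at $A$, $1\leq k\leq\min\{m,n\}$, and $F^\ast=\min_{\rank P\leq k}F(P)$.
\item $Z\in V_k(\R^n)$ satisfies \eqref{eq-Z}, and $E:=A(I-ZZ^T)\neq0$.
\item $0<\ve\leq1$.
\end{enumerate}
Put
\begin{gather*}
\eta=\frac{\ve}{10},\qquad d=rk,\qquad s=\left\lceil\frac{200\,\kappa d}{\eta}+16\,d\log d\right\rceil,\qquad\Lambda=sK,\qquad\delta=\Lambda^{-5},\\
\rho=\sqrt{20K}\,\|E\|_F,\qquad q_j=\frac13\left(\frac{\|\mathbf z_j\|^2}{k}+\frac{\|E\mathbf e_j\|^2}{\|E\|_F^2}+\frac1n\right).
\end{gather*}
A \emph{trial} consists of the following steps, in which all random choices are independent.
\begin{enumerate}[1.]
\item For $a=1,\dots,s$, draw $j_a$ from the distribution $q$ and $h_a$ uniformly from $\{1,\dots,\lfloor\Lambda^3\rfloor\}$. Put $c_a=(sh_aq_{j_a})^{-1/2}$. Let $S\in\R^{s\times n}$ have rows $c_a\mathbf e_{j_a}^T$, let $B=AS^T$, and define
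\[
\Phi(T)=\sum_{i=1}^m\sum_{a=1}^sc_a^2\,f_{i,j_a}(t_{i,a}/c_a)\quad\text{for }T=[t_{i,a}]\in\R^{m\times s}.
\]
\item Draw $\Xi$ uniformly from $[-1,1]^{s\times k}$. Put $M=(I+\rho^{-2}B^TB)^{1/2}$ and $Y_0=M\Xi$.
\item Find $X\in\R^{m\times k}$ minimizing $\Phi(XY_0^T)$ up to a factor $1+\delta$.
\item Find $Y\in\R^{n\times k}$ minimizing $F(XY^T)$ up to a factor $1+\delta$, and return $XY^T$.
\end{enumerate}
Then:
\begin{itemize}
\item $F(XY^T)\leq(1+\ve)F^\ast$ with probability at least $\Lambda^{-13ks}$.
\item A trial takes $mn\Lambda^{O(1)}$ operations.
\end{itemize}
Consequently, under Assumptions (1) and (3), $mn\Lambda^{O(ks)}$ operations suffice to find, with probability at least $2/3$, a matrix of rank at most $k$ and cost at most $(1+\ve)F^\ast$.
\end{theorem}

We keep this notation for the rest of the section. The minimum $F^\ast$ is attained, since $F$ is coercive and the rank constraint is closed. By \eqref{eq-growth} and \eqref{eq-Z},
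\begin{equation}\label{eq-scale}
0<F^\ast\leq\|E\|_F^2\leq2KF^\ast,\qquad\text{so that}\qquad\rho^2\leq40K^2F^\ast.
\end{equation}

Mixtures of leverage scores and residual norms such as $q$ are familiar from unweighted problems \cite{DMM06}. The first lemma shows that $q$, which depends only on $A$ and $Z$, also controls a nearly optimal solution for $F$.

\begin{lemma}\label{lemma-confinement}
There is a $V\in V_k(\R^n)$ such that
\[
F_V:=\min_{X}F(XV^T)\leq(1+\eta)^2F^\ast\qquad\text{and}\qquad\|\mathbf v_j\|^2\leq\frac{121K^2k^3}{\eta^2}\,q_j\quad\text{for all }j.
\]
\end{lemma}

\begin{proof}
Let $P^\ast$ be a minimizer, $R=A-P^\ast$ and $\mu=\sqrt{F^\ast}$. By \eqref{eq-growth}, \eqref{eq-scale} and the definition of $q$,
\[
\|R\|_F\leq\sqrt K\mu,\qquad\|\mathbf z_j\|\leq\sqrt{3kq_j},\qquad\|E\mathbf e_j\|\leq\sqrt{6Kq_j}\,\mu.
\]
Let $\Pi_\ast$ be the orthogonal projection onto the column space of $P^\ast$. Replacing the $j$th column of $P^\ast$ by $\Pi_\ast A\mathbf e_j$ does not increase the rank, so it cannot decrease the cost of that column. Applying \eqref{eq-growth} to this column gives $\|R\mathbf e_j\|\leq\sqrt K\,\|(I-\Pi_\ast)A\mathbf e_j\|$. Now $A\mathbf e_j=AZ\mathbf z_j+E\mathbf e_j$ and $(I-\Pi_\ast)A=(I-\Pi_\ast)R$. Hence
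\[
\|R\mathbf e_j\|\leq\sqrt K\big(\|R\|\,\|\mathbf z_j\|+\|E\mathbf e_j\|\big)\leq(\sqrt3+\sqrt6)K\mu\sqrt{kq_j}.
\]
The matrix $D:=P^\ast(I-ZZ^T)=E-R+RZZ^T$ therefore satisfies
\[
\|D\mathbf e_j\|\leq\|E\mathbf e_j\|+\|R\mathbf e_j\|+\|R\|\,\|\mathbf z_j\|\leq9K\mu\sqrt{kq_j}.
\]

Call a singular value $\sigma$ of $P^\ast$ large if $\sigma\geq\eta\mu/\sqrt k$. If $\mathbf u$ and $\mathbf y$ are corresponding left and right unit singular vectors, then $\mathbf y=ZZ^T\mathbf y+\sigma^{-1}D^T\mathbf u$. So
\begin{equation}\label{eq-coordinate}
|\mathbf e_j^T\mathbf y|\leq\|\mathbf z_j\|+\sigma^{-1}\|D\mathbf e_j\|\leq\frac{11Kk}{\eta}\sqrt{q_j}.
\end{equation}
Suppose that there are $k'$ large singular values. The column space of $Z$ contains $k-k'$ orthonormal vectors orthogonal to their right singular vectors. The $j$th coordinate of each of these is at most $\|\mathbf z_j\|$ in absolute value, so it also obeys the final bound in \eqref{eq-coordinate}. Take these $k$ vectors together as the columns of $V$. This gives the bound on $\|\mathbf v_j\|^2$.

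Deleting the singular values that are not large moves $P^\ast$ by at most $\eta\mu$ in the Frobenius norm and leaves a matrix of the form $XV^T$. By \eqref{eq-lip}, $\sqrt{F_V}\leq(1+\eta)\mu$.
\end{proof}

Fix such a $V$. For $1\leq l\leq r$ and $1\leq j\leq n$, define
\[
G_l=\sum_{j=1}^n\beta_{j,l}\mathbf v_j\mathbf v_j^T\succeq K^{-1}I,\qquad\tau_j=\sum_{l=1}^r\beta_{j,l}\mathbf v_j^TG_l^{-1}\mathbf v_j,\qquad h(j)=\max\left\{1,\left\lceil\frac{\tau_j}{dq_j}\right\rceil\right\}.
\]
Then $\sum_j\tau_j=d$ and $\tau_j\leq rK\|\mathbf v_j\|^2$. So $\zeta:=\sum_jh(j)q_j$ lies in $[1,2]$, and Lemma \ref{lemma-confinement} gives $h(j)\leq1+121K^3k^2/\eta^2\leq\Lambda^3$. The probability distribution $\pi_j=h(j)q_j/\zeta$ satisfies
\begin{equation}\label{eq-pi}
\frac{\tau_j}{2d}\leq\pi_j\leq\Lambda^3q_j.
\end{equation}

The proof of part (ii) below is a leave-one-out form of the stability argument for smooth non-negative losses. See \cite{BE02} and \cite[Chapter 13]{SB14}.

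\begin{lemma}\label{lemma-sample}
With probability at least $\frac12\Lambda^{-6s}$, the sample drawn in Step 1 has the following properties:
\begin{enumerate}[(i)]
\item $(SV)^T(SV)\succeq\frac1{4K}I$;
\item the minimizer $\widetilde X$ of $X\mapsto\Phi(X(SV)^T)$ satisfies $F(\widetilde XV^T)\leq(1+\eta)^3F^\ast$;
\item $\|B-AV(SV)^T\|_F\leq\rho$.
\end{enumerate}
\end{lemma}

\begin{proof}
Step 1 draws the pair $(j,h(j))$ with probability at least $q_j\Lambda^{-3}\geq\pi_j\Lambda^{-6}$. So it suffices to show that (i)--(iii) hold with probability at least $1/2$ when the $j_a$ are drawn independently from $\pi$ and $h_a=h(j_a)$. We work with this distribution. Then $c_a^2=1/(s\zeta\pi_{j_a})$.

Let $\mathcal E$ be the event that
\[
\sum_{a=1}^s\frac{\beta_{j_a,l}}{\pi_{j_a}}\mathbf v_{j_a}\mathbf v_{j_a}^T\succeq\frac s2G_l\quad\text{for }l=1,\dots,r.
\]
After conjugation by $G_l^{-1/2}$, each summand has mean $I$ and, by \eqref{eq-pi}, norm at most $2d$. By Lemma \ref{lemma-chernoff}, $\mathcal E$ fails with probability at most $de^{-s/(16d)}\leq e^{-12.5/\eta}\leq\eta/33$. On $\mathcal E$, since $\beta_{j,1}\leq1$, we have $(SV)^T(SV)\succeq G_1/(2\zeta)$. This gives (i), and shows that $\widetilde X$ is unique.

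For (ii), fix a row $i$. Draw one more independent index $j_0$ from $\pi$. For $\mathbf x\in\R^k$ and $0\leq a\leq s$, put
\[
\ell_a(\mathbf x)=\frac{f_{i,j_a}(\mathbf x^T\mathbf v_{j_a})}{\pi_{j_a}},\qquad L(\mathbf x)=\E\,\ell_a(\mathbf x)=\sum_{j=1}^nf_{i,j}(\mathbf x^T\mathbf v_j).
\]
On $\mathcal E$, the $i$th row $\widetilde{\mathbf x}$ of $\widetilde X$ minimizes $\sum_{a=1}^s\ell_a$. Let $\widehat{\mathbf x}$ be the minimizer of $\sum_{a=0}^s\ell_a$ of least norm. It is a symmetric function of $j_0,\dots,j_s$. Therefore
\begin{equation}\label{eq-exchange}
\E\,\ell_0(\widehat{\mathbf x})=\frac1{s+1}\,\E\sum_{a=0}^s\ell_a(\widehat{\mathbf x})\leq\min L.
\end{equation}

Give $\R^k$ the norm $\|\mathbf x\|_G=(\mathbf x^TG\mathbf x)^{1/2}$, where $G=\sum_l\alpha_{i,l}G_l\succ0$. By the Cauchy--Schwarz inequality and \eqref{eq-pi},
\[
\omega_{i,j}(\mathbf x^T\mathbf v_j)^2\leq\sum_{l=1}^r\alpha_{i,l}\big(\beta_{j,l}\mathbf v_j^TG_l^{-1}\mathbf v_j\big)\,\mathbf x^TG_l\mathbf x\leq\tau_j\|\mathbf x\|_G^2\leq2d\pi_j\|\mathbf x\|_G^2.
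\]
So $\sqrt{\ell_0}$ is $\sqrt{2d}$-Lipschitz in this norm by Lemma \ref{lemma-basic}, and $\nabla\ell_0$ has dual norm at most $2\sqrt{2d\ell_0}$. On $\mathcal E$ we have
\[
\frac2\kappa\sum_{a=1}^s\frac{\omega_{i,j_a}}{\pi_{j_a}}\mathbf v_{j_a}\mathbf v_{j_a}^T\succeq\frac s\kappa G,
\]
so $\sum_{a=1}^s\ell_a$ is strongly convex with modulus $s/\kappa$ in the same norm. Its gradient is $0$ at $\widetilde{\mathbf x}$ and $-\nabla\ell_0(\widehat{\mathbf x})$ at $\widehat{\mathbf x}$. Thus, on $\mathcal E$,
\[
\|\widetilde{\mathbf x}-\widehat{\mathbf x}\|_G\leq\frac{2\kappa}s\sqrt{2d\ell_0(\widehat{\mathbf x})},\qquad\text{and hence}\qquad\ell_0(\widetilde{\mathbf x})\leq\Big(1+\frac{4\kappa d}s\Big)^2\ell_0(\widehat{\mathbf x})\leq\Big(1+\frac\eta{24}\Big)\ell_0(\widehat{\mathbf x}).
\]
Both $\mathcal E$ and $\widetilde{\mathbf x}$ are independent of $j_0$. Taking expectations and using \eqref{eq-exchange}, we get $\E[\mathbf 1_{\mathcal E}L(\widetilde{\mathbf x})]\leq(1+\eta/24)\min L$. Summing over the rows gives
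\[
\E\big[\mathbf 1_{\mathcal E}\big(F(\widetilde XV^T)-F_V\big)\big]\leq\Big(\frac\eta{24}+\frac\eta{33}\Big)F_V\leq\frac\eta{10}F_V.
\]
The random variable on the left is non-negative. By Markov's inequality, the probability that $\mathcal E$ holds and $F(\widetilde XV^T)>(1+\eta)F_V$ is at most $1/10$. On the rest of $\mathcal E$, (ii) follows from Lemma \ref{lemma-confinement}.

Finally, $B-AV(SV)^T=A(I-VV^T)S^T$ and $\E\,S^TS=\zeta^{-1}I$. By \eqref{eq-growth} and \eqref{eq-scale},
\[
\E\|B-AV(SV)^T\|_F^2\leq\|A(I-VV^T)\|_F^2\leq KF_V\leq2K\|E\|_F^2=\rho^2/10.
\]
So (iii) fails with probability at most $1/10$. The three failure probabilities add up to less than $1/2$.
\end{proof}

The next lemma explains the factor $M$ in Step 2. Its error bounds involve $M^{-1}\mathbf y$ in place of $\mathbf y$, which cancels the large singular values of $B$.

\begin{lemma}\label{lemma-subspace}
Let $\mathcal V\subset\R^s$ be a $k$-dimensional subspace whose orthogonal projection $\Pi$ satisfies $\|B(I-\Pi)\|\leq\rho$. Let the columns of $Q\in V_k(\R^s)$ span $M^{-1}\mathcal V$. Assume that $\|\Xi-Q\|\leq\delta$, and let $\mathcal V'$ be the column space of $M\Xi$. Then
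\[
\dist(\mathbf y,\mathcal V)\leq4\delta\|M^{-1}\mathbf y\|\ \text{ for }\mathbf y\in\mathcal V',\qquad\dist(\mathbf y,\mathcal V')\leq4\delta\|M^{-1}\mathbf y\|\ \text{ for }\mathbf y\in\mathcal V.
\]
\end{lemma}

\begin{proof}
By the definition of $M$, we have $\|M^{-1}\|\leq1$ and $\|(I-\Pi)M\|=\|M(I-\Pi)\|\leq\sqrt2$. Since $(I-\Pi)MQ=0$,
\begin{equation}\label{eq-normal}
\|(I-\Pi)M\Xi\|=\|(I-\Pi)M(\Xi-Q)\|\leq2\delta.
\end{equation}
If $\mathbf y=M\Xi\mathbf c$, then $\|\mathbf c\|\leq\|\Xi\mathbf c\|/(1-\delta)\leq2\|M^{-1}\mathbf y\|$. So \eqref{eq-normal} gives the first bound.

For the second, consider $J=M^{-1}\Pi M=I-M^{-1}(I-\Pi)M$. It is a projection onto the column space of $Q$, and $\|J\|\leq3$. So $J\Xi=QC$, where $C=I+Q^TJ(\Xi-Q)$. Since $\delta\leq1/6$, we have $\|C^{-1}\|\leq2$. Given $\mathbf y=MQ\mathbf c\in\mathcal V$, put $\mathbf y'=M\Xi C^{-1}\mathbf c\in\mathcal V'$. Then $\Pi\mathbf y'=MJ\Xi C^{-1}\mathbf c=\mathbf y$. By \eqref{eq-normal},
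\[
\|\mathbf y'-\mathbf y\|=\|(I-\Pi)\mathbf y'\|\leq4\delta\|\mathbf c\|=4\delta\|M^{-1}\mathbf y\|.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm-main}]
Condition on a sample with properties (i)--(iii) of Lemma \ref{lemma-sample}. Let $\mathcal V$ be the column space of $SV$. It has dimension $k$ by (i), and its orthogonal projection satisfies $\|B(I-\Pi)\|_F\leq\rho$ by (iii). Let $Q$ be as in Lemma \ref{lemma-subspace}. Its entries lie in $[-1,1]$. With probability at least $(\delta/(2s))^{ks}$, every entry of $\Xi$ is within $\delta/s$ of the corresponding entry of $Q$, and then $\|\Xi-Q\|\leq\delta$. All of this happens with probability at least
\[
\tfrac12\Lambda^{-6s}(2\Lambda^6)^{-ks}\geq\Lambda^{-13ks}.
\]
We show that the trial succeeds on this event.

The function $\Phi$ satisfies condition (a) of Definition \ref{def-cost} with center $B$, so Lemma \ref{lemma-basic} applies to it. The matrix $\widetilde T=\widetilde X(SV)^T$ minimizes $\Phi$ among matrices with rows in $\mathcal V$. In particular, $\Phi(\widetilde T)\leq\Phi(B\Pi)\leq\rho^2$. The matrix $T'=XY_0^T$ from Step 3 minimizes $\Phi$, up to a factor $1+\delta$, among matrices with rows in $\mathcal V'$. Since $\|BM^{-1}\|\leq\rho$, every $T$ with $\Phi(T)\leq4\rho^2$ satisfies
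\begin{equation}\label{eq-TM}
\|TM^{-1}\|_F\leq\|BM^{-1}\|_F+\|T-B\|_F\leq(\sqrt s+2\sqrt K)\rho\leq3\sqrt\Lambda\,\rho.
\end{equation}
Put $\gamma=\delta\sqrt\Lambda$. As $\Lambda\geq2000$, we have $26\gamma\leq1$. By Lemma \ref{lemma-subspace} and \eqref{eq-TM}, projecting the rows of $\widetilde T$ onto $\mathcal V'$ moves it by at most $12\gamma\rho$. By \eqref{eq-lip},
\[
\sqrt{\Phi(T')}\leq(1+\delta)\Big(\sqrt{\Phi(\widetilde T)}+12\gamma\rho\Big)\leq\sqrt{\Phi(\widetilde T)}+14\gamma\rho\leq2\rho.
\]
So \eqref{eq-TM} applies to $T'$, and Lemma \ref{lemma-subspace} gives $\|T'-T'\Pi\|_F\leq12\gamma\rho$. Hence $\sqrt{\Phi(T'\Pi)}\leq\sqrt{\Phi(\widetilde T)}+26\gamma\rho$. The rows of $T'\Pi$ lie in $\mathcal V$, so \eqref{eq-strong} yields
\begin{equation}\label{eq-close}
\|T'\Pi-\widetilde T\|_F^2\leq K\big(52\gamma+(26\gamma)^2\big)\rho^2\leq78K\gamma\rho^2.
\end{equation}

We now pass from the sample to all columns by means of
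\[
H=SV\big((SV)^TSV\big)^{-1}V^T\in\R^{s\times n}.
\]
It satisfies $\Pi H=H$, $\widetilde TH=\widetilde XV^T$ and, by (i), $\|H\|^2\leq4K$. By \eqref{eq-close}, \eqref{eq-scale} and $s\geq200/\eta$,
\[
\|T'H-\widetilde XV^T\|_F^2\leq312K^2\gamma\rho^2\leq12480\,K^4\Lambda^{-9/2}F^\ast\leq12480\,s^{-4}F^\ast\leq\eta^2F^\ast.
\]
With (ii) and \eqref{eq-lip}, this gives $F(T'H)\leq((1+\eta)^{3/2}+\eta)^2F^\ast\leq(1+\eta)^5F^\ast$. But $T'H=X(H^TY_0)^T$ is a competitor in Step 4. Therefore
\[
F(XY^T)\leq(1+\delta)(1+\eta)^5F^\ast\leq(1+\eta)^6F^\ast\leq(1+\ve)F^\ast.
\]

It remains to count operations. Steps 3 and 4 each minimize a cost over a linear space of matrices. After the fixed factor is orthonormalized, this is a smooth strongly convex problem with condition number at most $K$. By \eqref{eq-growth}, the orthogonal projection of the center onto the linear space is optimal up to a factor $K$. Starting there, $O(K\log(K/\delta))$ steps of gradient descent reach the factor $1+\delta$. So a trial takes $mn\Lambda^{O(1)}$ operations.

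For the last assertion, compute $Z$ by Lemma \ref{lemma-CW}. If $E=0$, return $A=(AZ)Z^T$. Otherwise return the best of $\lceil3\Lambda^{13ks}\rceil$ trials. The probability of failure is at most $1/10+e^{-3}<1/3$.
\end{proof}

\section{An Application: Weighted Low-Rank Approximation}\label{sec-app}

\subsection{The Regularized Problem}
For $\lambda>0$, the following is \cite[Problem 3.2]{YXW25}. We do not normalize the sum of the weights, since rescaling $W$ and $\lambda$ together changes nothing below.

\begin{problem}\label{prob-ridge}
Given $A$, $W$, $k$ and $\lambda\geq0$ with $w_{\min}+\lambda>0$, minimize the function $F_\lambda$ in \eqref{eq-ridge} over the matrices of rank at most $k$.
\end{problem}

The input lists the $N$ entries of positive weight, and the output is given in factored form. Recall that a matrix has non-negative rank at most $r$ if it is a sum of $r$ non-negative matrices of rank at most one.

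\begin{proposition}\label{prop-ridge}
Let $0<\ve\leq1$. Problem \ref{prob-ridge} can be solved up to a factor $1+\ve$, with probability at least $2/3$, in the following numbers of operations.
\begin{enumerate}
\item $(N+m+n)\exp(\tO(\kappa_\lambda k^2/\ve))$ for arbitrary $W$, with $\kappa_\lambda$ as in \eqref{eq-kappa}.
\item $(N+m+n)(2+w_{\max}/\lambda)^{\tO(\kappa rk^2/\ve)}$ if $\lambda>0$ and some matrix $[\omega_{i,j}]$ of non-negative rank at most $r$ satisfies $\omega_{i,j}/\kappa\leq w_{i,j}\leq\omega_{i,j}$ for all $i,j$. Only the numbers $\kappa\geq1$ and $r\geq1$ need to be known.
\end{enumerate}
\end{proposition}

\begin{proof}
Rescale so that $w_{\max}+\lambda=1$, and put $a'_{i,j}=w_{i,j}a_{i,j}/(w_{i,j}+\lambda)$. Then
\[
F_\lambda(P)=F(P)+\sum_{i,j}\frac{\lambda w_{i,j}a_{i,j}^2}{w_{i,j}+\lambda},\qquad\text{where }F(P)=\sum_{i,j}(w_{i,j}+\lambda)(p_{i,j}-a'_{i,j})^2.
\]
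The constant term is non-negative, so it suffices to minimize $F$ up to a factor $1+\ve$. The cost $F$ is centered at $A'=[a'_{i,j}]$ and has type $(\kappa_\lambda,\kappa_\lambda,1)$.

In case (2), write $\omega_{i,j}=\sum_{l=1}^r\alpha_{i,l}\beta_{j,l}$ with non-negative factors and $\max_j\beta_{j,l}=1$. Then $\alpha_{i,l}\leq\max_j\omega_{i,j}\leq\kappa$. Put $K=\kappa r/\lambda$ and
\[
\omega'_{i,j}=\lambda+\sum_{l=1}^r\alpha_{i,l}\max\{\beta_{j,l},1/K\}.
\]
Then $w_{i,j}+\lambda\leq\omega'_{i,j}\leq\omega_{i,j}+2\lambda\leq2\kappa(w_{i,j}+\lambda)$. So $F$ also has type $(K,2\kappa,r+1)$.

Theorem \ref{thm-main} now gives both bounds with $mn$ in place of $N+m+n$. To use sparsity, note that $A'$ has at most $N$ non-zero entries. So $Z$, $A'Z$ and all the numbers $\|E\mathbf e_j\|^2=\|A'\mathbf e_j-A'Z\mathbf z_j\|^2$ can be computed in $(N+m+n)k^{O(1)}$ operations, by expanding the square. Steps 1--3 involve only $s$ columns. In Step 4, the $j$th row $\mathbf y_j$ of $Y$ solves
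\[
\Big(\lambda X^TX+\sum_iw_{i,j}\mathbf x_i\mathbf x_i^T\Big)\mathbf y_j=\sum_iw_{i,j}a_{i,j}\mathbf x_i,
\]
where the $\mathbf x_i$ are the rows of $X$. Solving these systems and evaluating $F_\lambda(XY^T)$ take $(N+m+n)k^{O(1)}$ operations.
\end{proof}

\begin{remark}\label{rmk-bits}
For rational input, a trial for Problem \ref{prob-ridge} can be run with polynomial bit complexity. An approximate Singular Value Decomposition gives a rational projection $ZZ^T$ satisfying \eqref{eq-Z}, so $q_j$, $\rho^2$ and $c_a^2$ are rational. With $C=\operatorname{diag}(c_a)$, Step 3 uses only $C^2$ and $C^{-1}M\Xi$. Factor the rational matrix $C^{-1}M^2C^{-1}$ as $LDL^T$ with $L$ and $D$ rational and $D$ diagonal. Choose a rational diagonal $D'$ between $D^{1/2}$ and $2D^{1/2}$. Then $LD'=C^{-1}MO\Theta$, where $O$ is orthogonal and $\Theta$ is diagonal with entries in $[1,2]$. Use $LD'\Xi$ in place of $C^{-1}M\Xi$. The proof applies whenever $\|\Xi-\Theta^{-1}O^TQ\|\leq\delta/2$. This still has probability $\Lambda^{-O(ks)}$ when $\Xi$ is drawn from a rational grid of mesh about $\delta/(4s)$.
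\end{remark}

\subsection{Matrix Completion and Other Losses}
The penalty can also serve as a tool for the unregularized problem with missing entries.

\begin{corollary}\label{cor-completion}
Suppose that an arbitrary set of $N\geq1$ entries of $A$ is observed, all in $[-1,1]$. Let $\mathrm{err}(P)$ be the mean squared error of $P$ on these entries, and let $0<\ve\leq1$. In $(N+m+n)\exp(\tO(k^2mn/(N\ve^2)))$ operations one can find, with probability at least $2/3$, a matrix $P$ of rank at most $k$ with
\[
\mathrm{err}(P)\leq\min\{\mathrm{err}(L)~|~\rank L\leq k,\ L\in[-1,1]^{m\times n}\}+3\ve.
\]
\end{corollary}

\begin{proof}
Use Proposition \ref{prop-ridge}(1) with binary weights and $\lambda=\ve N/(mn)$. A minimizing $L$ has $\mathrm{err}(L)\leq\mathrm{err}(0)\leq1$ and $\lambda\|L\|_F^2\leq\ve N$. So $\mathrm{err}(P)\leq F_\lambda(P)/N\leq(1+\ve)(\mathrm{err}(L)+\ve)\leq\mathrm{err}(L)+3\ve$.
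\end{proof}

For fixed $k$ and $\ve$, this is linear time whenever a constant fraction of the entries is observed. For an $n\times n$ matrix with $\Delta$ observations per row on average, the overhead is $\exp(\tO(n/\Delta))$.

\begin{remark}
Theorem \ref{thm-main} applies to $\sum_{i,j}g_{i,j}(p_{i,j})+\lambda\|P\|_F^2$ for any non-negative $g_{i,j}$ with curvature in $[0,b]$, once the scalar minimizers of $g_{i,j}(t)+\lambda t^2$ are given. After subtracting the unconstrained minimum and dividing by $b+\lambda$, this cost has type $(1+b/\lambda,1+b/\lambda,1)$. This covers the Huber loss and the logistic loss of one-bit matrix completion, on any pattern of observations.
\end{remark}

\section{Lower Bounds}\label{sec-lower}

Gillis and Glineur \cite{GG11} and Razenshteyn, Song and Woodruff \cite{RSW16} derive hardness for $\lambda=0$ from biclique problems. To follow the dependence on $\lambda$, we use instances whose optimum is known exactly. They rest on the theorem of Motzkin and Straus \cite{MS65}: if a graph has adjacency matrix $\Gamma$ and independence number $\iota$, then
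\begin{equation}\label{eq-MS}
\mathbf u^T(I+\Gamma)\mathbf u\geq\frac1\iota\Big(\sum_iu_i\Big)^2\quad\text{for every vector }\mathbf u\text{ with non-negative entries}.
\end{equation}

\begin{lemma}\label{lemma-MS}
For a graph on $n$ vertices, let $A=I$, $W=I+\Gamma$ and $\lambda\geq0$. Then
\[
\min_{\rank P\leq1}F_\lambda(P)=n-\frac{\iota}{1+\lambda\iota}.
\]
In particular, Problem \ref{prob-ridge} with $k=1$ and binary weights is NP-hard for every fixed rational $\lambda>0$.
\end{lemma}

\begin{proof}
Let $P=\mathbf x\mathbf y^T$, $u_i=|x_iy_i|$ and $t=\sum_iu_i$. The matrix $W$ is symmetric, and $x_i^2y_j^2+x_j^2y_i^2\geq2u_iu_j$. By \eqref{eq-MS},
\[
F_\lambda(P)=n-2\sum_ix_iy_i+\sum_{i,j}(w_{i,j}+\lambda)x_i^2y_j^2\geq n-2t+\Big(\frac1\iota+\lambda\Big)t^2\geq n-\frac\iota{1+\lambda\iota}.
\]
Equality holds when $\mathbf x=\mathbf y$ is $(1+\lambda\iota)^{-1/2}$ times the indicator vector of a largest independent set.
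\end{proof}

The randomized Exponential Time Hypothesis states that, for some $c>0$, no bounded-error randomized algorithm decides 3-SAT on $t$ variables in time $O(2^{ct})$.

\begin{theorem}\label{thm-lower}
Assume the randomized Exponential Time Hypothesis. There is an $\ve_0>0$ such that, for every $0<\theta<1/2$, the following hold for Problem \ref{prob-ridge} on $n\times n$ matrices with binary weights.
\begin{enumerate}
\item For each fixed $k\geq1$, no randomized algorithm achieves the factor $1+\ve_0$ for all $\lambda\in(0,1]$ in time $\exp(O(\lambda^{-1+\theta}))$ times a polynomial in the input length.
\item For $k=1$ and each fixed rational $\lambda>0$, no randomized algorithm achieves the factor $1+\ve$ for all $\ve\in(0,1]$ in time $\exp(O(\ve^{-1/2+\theta}))$ times a polynomial in the input length.
\end{enumerate}
\end{theorem}

\begin{proof}
The quasi-linear PCP theorem \cite{Din07} provides a constant $g>0$ and a polynomial-time map from 3-CNF formulas with $t$ clauses to 3-CNF formulas with $t(\log t)^{O(1)}$ clauses. It maps satisfiable formulas to satisfiable ones. It maps the others to formulas in which every assignment violates at least a fraction $g$ of the clauses. Form the usual graph with a triangle of literals for each clause and an edge between any two contradictory literals. Its independence number is the largest number of simultaneously satisfiable clauses. By the Sparsification Lemma \cite{IPZ01}, the hypothesis therefore excludes distinguishing
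\[
\iota=n/3\qquad\text{from}\qquad\iota\leq(1-g)n/3
\]
for graphs on $n$ vertices in time $\exp(O(n^{1-\theta}))$. By Lemma \ref{lemma-MS}, the optimum in the first case is a known number less than $n$, and the optimum in the second case exceeds it by at least
\begin{equation}\label{eq-gap}
\frac{gn/3}{(1+\lambda n/3)^2}.
\end{equation}

For fixed $\lambda$, this gap is at least $c_\lambda/n$ for some $c_\lambda>0$. The value of a solution with $\ve=c_\lambda/(2n^2)$ then separates the two cases. This proves (2).

For $\lambda=1/n$, the gap \eqref{eq-gap} is $3gn/16$. So the factor $1+\ve_0$ with $\ve_0=g/6$ separates the two cases. This proves (1) for $k=1$.

For $k>1$, keep $\lambda=1/n$ and put $b=\lceil n^{3/4}\rceil$. Add $k-1$ rows and columns, all of whose entries have weight $1$, and take $A=\operatorname{diag}(bI_{k-1},I_n)$. Block diagonal competitors show that the optimum increases by at most $(k-1)\lambda b^2=O(\sqrt n)$. Conversely, let $P$ have rank at most $k$ and $F_\lambda(P)\leq2n$. In the corresponding block form, $P_{11}-bI$, $P_{12}$ and $P_{21}$ have Frobenius norm at most $\sqrt{2n}$. For large $n$, it follows that $\|P_{11}^{-1}\|\leq2/b$. The Schur complement $P_{22}-P_{21}P_{11}^{-1}P_{12}$ has rank at most one and is within $4n^{1/4}$ of $P_{22}$. The square root of the original cost is $\sqrt2$-Lipschitz. So the optimum decreases by at most $O(n^{3/4})$. Both changes are $o(n)$, and the same $\ve_0$ still separates the two cases.
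\end{proof}

\begin{remark}
For binary weights, $\kappa_\lambda\leq1+1/\lambda$. So Proposition \ref{prop-ridge} and Theorem \ref{thm-lower} determine the power of $1/\lambda$ in the exponent. They leave the power of $1/\ve$ between $1/2$ and $1$, and they do not determine the dependence on $k$. The guaranteed number of trials is far too large for practical ranks. The results describe the complexity of the problem, and we make no claim of numerical efficiency.
\end{remark}

\end{document}
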